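# The Strict Super-Robustness of Affine Estimation in Polynomial Time, when Outlier Directions Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract:** No estimator can withstand a majority of arbitrary outliers [1-2]. Gao [3] observed that a translation can still be estimated exactly when the distances of the outliers are spread out, whatever their directions, and called this super robustness. The $L^p$ cost used there is not convex, and the known polynomial-time estimators for overwhelming outliers need the directions to be random as well.

This paper shows that the directions need no randomness. Suppose that the error distances are independent of the inputs, a fraction $\alpha>0$ of them are zero, and an adversary who sees everything chooses all the directions. For a broad class of input densities, we recover the linear part of any affine transformation exactly, in time polynomial in the dimensions and $1/\alpha$. We also recover the translation whenever zero is the most likely distance.

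The algorithm is stable under noise. For Gaussian linear regression, a variant has optimal error up to a logarithmic factor. We also find the exact threshold for strict super robustness of $L^p$ estimation on Euclidean and affine transformations. Above that threshold, our algorithm computes the global $L^p$ minimizer.

## 1. Parameter Estimation Problem

Consider a system that maps $x\in\mathbb R^d$ to $T(x)\in\mathbb R^k$, with $T$ affine. This includes translation, rotation, scaling, Euclidean transformation and linear regression. Put $\bar x=(1,x)/\sqrt2$ and write $T(x)=A\bar x$. We estimate the ideal matrix $A_b$ from $N$ observations $(x_i,y_i)$, where

$$y_i=A_b\bar x_i+\ell_i u_i. \tag{1}$$

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. We use these terms.

**Distance** The number $\ell_i\ge0$. The distances are i.i.d. with an unknown law $\mu$ and are independent of the inputs. No moments are assumed.

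**Direction** The unit vector $u_i$. An adversary chooses the directions after seeing $A_b$, all inputs and all distances.

**Good observation** One with $\ell_i\le\sigma$, where $\mu[0,\sigma]\ge\alpha$ and $0<\alpha\le1/2$.

**Super robustness** An error bound that does not grow with the outlier distances, even when good observations are a minority. It is **strict** if the error is zero when $\sigma=0$ [3].

**Input distribution** The inputs are i.i.d. in the unit ball. Their density $f$ is unknown and satisfies, for some $B\ge1$,

$$\int_{e^\perp}\sup_t f(w+te)\,dw\le B\qquad\text{for every unit vector } e. \tag{2}$$

Any distribution convolved with $N(0,s^2I)$ satisfies (2) with $B=\max(1,1/s)$. For unbounded inputs, keep those in a ball of radius $R$ containing half the mass, and rescale. This multiplies the integral in (2) by at most $2R$.

**Polynomial** Bounded by $(dkB/\alpha)^C$, with $C$ absolute. Running time counts real arithmetic operations, with square roots and symmetric eigendecompositions treated as polynomial-time primitives.

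Efficient estimators for overwhelming outliers are known when the errors have random signs or are wholly independent of the inputs [4-7]. In model (1), convex losses fail. If perfect observations are a minority and all directions agree, a small translation of $A_b$ lowers every strictly increasing convex loss. The list-decoding algorithms of [8-9] allow arbitrary outliers but take time $d^{\mathrm{poly}(1/\alpha)}$, and [10] proves a statistical query lower bound of that form for arbitrary outliers. The recent work [11] treats responses corrupted adaptively to clean inputs, for a minority of outliers. To our knowledge, no algorithm polynomial in both $d$ and $1/\alpha$ was known for (1), even with $k=1$ and Gaussian inputs.

Our main result, Theorem 1, gives such an algorithm. It returns at most $4/\alpha$ matrices, one within $\mathrm{poly}\cdot\sigma$ of $A_b$, and a single estimate under a mild condition on $\mu$. Section 2 learns a quadratic equation for the ideal output at each input. Section 3 differentiates these equations, so that one good observation exposes nearly all the outliers. Section 4 iterates this step.

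Several ingredients have earlier sources. The loop in Section 2 is the multicalibration algorithm [12], in its low-degree form [13], applied to a redescending loss [2]. Decoding through a polynomial relation is in the spirit of Sudan [14]. Pairwise consistency tests are familiar in rigid registration [15], and the pruning in Section 4 adapts a standard list-decoding argument [10].

### 1.1 Sampling estimates

Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over the observations. We use two standard facts.

- On a class of sets of VC dimension $h\ge1$, $\sup|\hat{\mathbb P}-\mathbb P|\le C\sqrt{(h+t)/N}$ with probability at least $1-e^{-t}$ [16].
- A class with $m$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $n$, has VC dimension $O(m\log(2sn))$ [17].

We apply them to three classes of sets of pairs $(x,\ell)$:

- **(S1)** Sets defined by at most two conditions $c_1\ell+c_2|W\bar x|\le c_3$, strict or not, with $W$ a $k\times(d+1)$ matrix.
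- **(S2)** The sets $\{q(x)>s,\ \ell\le t\}$, with $q$ in a fixed collection of $\exp(\mathrm{poly})$ functions defined in Section 2.
- **(S3)** The sets $\{\pi_S(x)>t\}$ defined in Section 3.1.

All three have polynomial VC dimension. Let $\xi>0$ be an inverse polynomial, small enough for the finitely many requirements below. The classes do not depend on $\xi$. For a polynomial $N_0$ and $N\ge N_0$, with probability at least $1-e^{-N/N_0}$,

$$|\hat{\mathbb P}-\mathbb P|\le\xi\quad\text{on (S1), (S2) and (S3)}. \tag{3}$$

This event involves neither $A_b$ nor the directions. We assume it from now on. In particular, at least $\alpha N/2$ observations are good.

For nonzero $a=(a_0,a')\in\mathbb R^{d+1}$,

$$\mathbb P\big(|\langle a,\bar x\rangle|\le t|a|\big)\le9Bt. \tag{4}$$

Indeed, $\langle a',x\rangle$ has density at most $B/|a'|$ by (2), which suffices if $|a'|\ge|a|/3$. Otherwise $|\langle a,\bar x\rangle|\ge0.4|a|$ on the unit ball, and (4) is trivial.

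Take $t=\alpha^2/(576B)$ and $\xi\le\alpha^2/64$. Any index set $U$ of size at least $\alpha^2N/16$ then has at least $\alpha^2N/32$ members with $|\langle a,\bar x_i\rangle|>t|a|$. Summing over the rows of a matrix $W$ gives

$$\hat{\mathbb E}\big[1_U|W\bar x|^2\big]\ge\nu^2|W|^2,\qquad \nu=\frac{\alpha^3}{4000B}. \tag{5}$$

Least squares is an orthogonal projection. So the least-squares fit $\hat V$ of any vectors $w_i$ on such a set satisfies, for every $V$,

$$\nu^2|\hat V-V|^2\le\hat{\mathbb E}\big[1_U|w-V\bar x|^2\big]. \tag{6}$$

## 2. A Quadratic Equation at Each Input

Suppose we have an estimate $A_0$ and a number $r>0$ with $r\ge\max(|A_b-A_0|,\sigma)$. Normalize by

$$V=\frac{A_b-A_0}{r},\qquad z_i=V\bar x_i,\qquad v_i=\frac{y_i-A_0\bar x_i}{r}.$$

The $v_i$ are known. We have $|V|\le1$, $|z_i|\le1$ and $|v_i-z_i|=\ell_i/r$.

Let $\mathcal P$ be the space of polynomials $F(z)=F^0+\langle F^1,z\rangle+z^TF^2z$ on $\mathbb R^k$, with $F^2$ symmetric. Give it the Euclidean norm of $(F^0,F^1,F^2)$ and its standard orthonormal basis, and let $n_1=\dim\mathcal P$. Then $F(z)=\langle F,\psi(z)\rangle$, where $\psi(z)=(1,z,zz^T)$.

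Fix an inverse polynomial $\delta\le1$. We seek uniformly convex $F_i\in\mathcal P$ with $\hat{\mathbb E}F_i(z_i)^2\le\delta^2$.

### 2.1 A bounded loss that is convex on average

Put $a=\alpha/40$ and

$$K(w)=g(s),\qquad s=\sqrt{1+|w|^2},\qquad g(s)=\frac{s}{1+as}.$$

Then $0\le K\le1/a$ and $|\nabla K|\le1$. We have $g'=(1+as)^{-2}$, $-2a\le g''\le0$ and $s^{-3}I\preceq\nabla^2s\preceq I$. Hence

$$\big(0.3\cdot1[|w|\le1]-2a\big)I\preceq\nabla^2K(w)\preceq I. \tag{7}$$

Along a unit-speed line, $|s'|,|s''|\le1$ and $|s'''|\le3$. Since $|g'''|\le6a^2$, we get $|K'''|\le4$.

Let $\tau=3/\delta$. Let $Y_i\in\mathcal P$ be the second-order Taylor polynomial at $0$ of $z\mapsto\tau^2K((v_i-z)/\tau)$. At $z=z_i$ this function equals $\kappa(\ell_i)$, for an increasing function $\kappa$ that does not involve the direction. Therefore

$$|Y_i(z_i)-\kappa(\ell_i)|\le1/\tau. \tag{8}$$

Define the convex set

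$$\mathcal C=\{F:\ |(F^0,F^1)|\le41\tau^2/\alpha,\quad \tfrac{\alpha}{8}I\preceq F^2\preceq I\}.$$

Its elements have norm at most $\Lambda=41\tau^2/\alpha+k$, and $0\le\kappa\le\Lambda$. Projection onto $\mathcal C$ rescales a vector and clips eigenvalues.

Good observations have $|v_i|\le2\le\tau$. So (7) shows that

$$Y_i^\circ=Y_i-0.15\big(1[\ell_i\le\sigma]-\mu[0,\sigma]\big)(0,0,I) \tag{9}$$

belongs to $\mathcal C$ for every $i$. These corrected polynomials are used only in the analysis.

### 2.2 Calibration

Let $\Phi$ be a function from the unit ball to $\mathcal C$. A *weight* of $\Phi$ is a function $q=\pm\omega m$, where $\omega$ is $1$ or a coordinate of $\Phi/\Lambda$, and $m$ is a monomial in $x$ of degree at most four. A *test* is $h=qb$, with $b$ a basis vector of $\mathcal P$. There are polynomially many tests, and $|h|\le1$.

Set

$$H=6(d+1)^2n_1^2\Lambda,\qquad \eta=\frac1{6H\tau^2},\qquad J=\lceil4\Lambda^2/\eta^2\rceil.$$

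Start with $\Phi\equiv(0,0,I)$. While some test has $\hat{\mathbb E}\langle h,Y-\Phi\rangle>2\eta$, replace $\Phi$ by the pointwise projection of $\Phi+\eta h$ onto $\mathcal C$. Allow at most $J$ updates.

The function $\Phi$ is determined by the sequence of test indices. Thus all weights that can occur lie in a collection of size $\exp(\mathrm{poly})$, fixed before the data are drawn. This is the collection in (S2).

Write $q=-1+\int_{-1}^11[q>s]\,ds$, and decompose a monotone function into its level sets in the same way. By (3) and the independence of $x$ and $\ell$, every monotone $\chi:[0,\infty)\to[0,\Lambda]$ satisfies

$$\big|\hat{\mathbb E}\,[q(x)(\chi(\ell)-\mathbb E\chi)]\big|\le5\Lambda\xi\le\eta. \tag{10}$$

In particular $|\hat{\mathbb E}\langle h,Y-Y^\circ\rangle|\le\eta$. At every update we therefore have $\hat{\mathbb E}\langle h,Y^\circ-\Phi\rangle>\eta$.

Since $Y_i^\circ\in\mathcal C$, the update lowers $\hat{\mathbb E}|Y^\circ-\Phi|^2$ by more than $2\eta^2-\eta^2$. This quantity starts at no more than $4\Lambda^2$. So the loop stops before $J$ updates, with

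$$|\hat{\mathbb E}\langle h,Y-\Phi\rangle|\le2\eta\quad\text{for every test of }\Phi. \tag{11}$$

Let $c=\mathbb E\kappa(\ell)$ and $\Delta(x)=\langle\Phi(x),\psi(V\bar x)\rangle-c$. Each coordinate of $\psi(V\bar x)$ is a polynomial in $x$ of degree at most two, whose absolute coefficients sum to at most $2(d+1)$. Hence $\Delta$ is a linear combination of weights, and $\Delta(x)\psi(V\bar x)$ is a linear combination of tests. In both cases the absolute coefficients sum to at most $H$. By (11), (8) and (10),

$$\begin{aligned}
\hat{\mathbb E}\Delta^2
&=\hat{\mathbb E}\langle\Delta\psi(z),\Phi-Y\rangle
+\hat{\mathbb E}[\Delta(Y(z)-\kappa(\ell))]
+\hat{\mathbb E}[\Delta(\kappa(\ell)-c)]\\
&\le2H\eta+\tau^{-1}(\hat{\mathbb E}\Delta^2)^{1/2}+H\eta.
\end{aligned}$$

It follows that $\hat{\mathbb E}\Delta^2\le6H\eta+\tau^{-2}=2\tau^{-2}$.

For each multiple $c'$ of $1/\tau$ in $[0,\Lambda]$, form the family $F_i=\Phi(x_i)-c'$. One choice has $|c'-c|\le1/\tau$, and $(\sqrt2+1)/\tau\le\delta$. We have proved:

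**Lemma 1.** *In polynomial time we can compute polynomially many families $(F_i)_{i\le N}$ with $|F_i|\le2\Lambda$ and $\nabla^2F_i\succeq\frac\alpha4I$. At least one satisfies*

$$\hat{\mathbb E}F_i(z_i)^2\le\delta^2. \tag{12}$$

## 3. Removing Outliers with One Good Observation

Equation (12) places most ideal outputs near known ellipsoids. The adversary may put the outliers on the same ellipsoids, so we need a second equation. We would like to differentiate $F_i(V\bar x_i)\approx0$ in $x_i$, but we have no useful bound on how fast $F_i$ varies with $x_i$. We differentiate a rational function of controlled degree instead.

### 3.1 Differentiating the equations

Fix a family satisfying (12). Let $\mathcal Q$ be the space of polynomials of degree at most two in a $k\times(d+1)$ matrix $W$. Define its norm and $\psi(W)$ as for $\mathcal P$, and let $n_2=\dim\mathcal Q$. Define

$$L_x:\mathcal P\to\mathcal Q,\qquad (L_xF)(W)=F(W\bar x).$$

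In coordinates, $L_xF=(F^0,\,F^1\otimes\bar x,\,F^2\otimes\bar x\bar x^T)$. The map is injective for all $x\in\mathbb R^d$. On the unit ball, $|F|/2\le|L_xF|\le|F|$ and $|(\partial_jL_x)F|\le2|F|$.

Compute

$$\phi_i=L_{x_i}F_i,\qquad \Sigma=\hat{\mathbb E}\,\phi_i\phi_i^T,\qquad S=(I+\Sigma/\delta^2)^{-1/2}.$$

By (12), $|S^{-1}\psi(V)|^2=|\psi(V)|^2+\delta^{-2}\hat{\mathbb E}F_i(z_i)^2\le4$. Cauchy–Schwarz and a trace computation give

$$|q(V)|\le2|Sq|\quad(q\in\mathcal Q),\qquad
\hat{\mathbb E}|S\phi_i|^2=\operatorname{tr}(\Sigma S^2)\le n_2\delta^2. \tag{13}$$

Let $\Pi_x$ be the orthogonal projection onto the range of $SL_x$, and put

$$\pi_S(x)=\Big(\sum_{j=1}^d|\partial_j\Pi_x|^2\Big)^{1/2}.$$

We have $\Pi_x=SL_x(L_x^TS^2L_x)^{-1}L_x^TS$. On any line, each entry is a rational function of degree at most $4n_1$, with values in $[-1,1]$. Unless constant, it takes each value at most $4n_1$ times, so its total variation is at most $8n_1$. Integrating along coordinate lines and using (2), we obtain

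$$\mathbb E\,\pi_S(x)\le\Gamma:=8dn_1n_2^2B \tag{14}$$

for every positive definite $S$. The essential point is that $\Gamma$ does not depend on $S$ or $\delta$.

After squaring and clearing denominators, $\pi_S(x)>t$ is one polynomial inequality of degree $O(n_1)$ in $(x,S,t)$. This justifies the VC bound for (S3).

Define $R_{ij}\in\mathcal P$ by the linear equation

$$SL_{x_i}R_{ij}=\Pi_{x_i}S(\partial_jL_{x_i})F_i,$$

and let $q_{ij}=(\partial_jL_{x_i})F_i-L_{x_i}R_{ij}$. Differentiating $\Pi_xSL_x=SL_x$ gives

$$Sq_{ij}=(I-\Pi_{x_i})S(\partial_jL_{x_i})F_i=(\partial_j\Pi_{x_i})S\phi_i. \tag{15}$$

Now define the computable function

$$G_i(w;x,w')=\langle\nabla F_i(w),w'-w\rangle-\sum_{j=1}^d(x-x_i)_jR_{ij}(w).$$

Since $V\bar x$ is affine in $x$, we have $G_i(z_i;x,V\bar x)=\sum_j(x-x_i)_j\,q_{ij}(V)$. By (13) and (15),

$$|G_i(z_i;x,V\bar x)|\le4\pi_S(x_i)|S\phi_i|\qquad(|x|\le1). \tag{16}$$

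On the other hand, convexity gives, for every $w$,

$$G_i(w;x_i,z_i)=\langle\nabla F_i(w),z_i-w\rangle
\le F_i(z_i)-F_i(w)-\tfrac\alpha8|w-z_i|^2. \tag{17}$$

Thus the affine function $x\mapsto G_i(w;x,V\bar x)$ nearly vanishes when $w=z_i$. It is far from the zero function when $w$ is a distant point of the same ellipsoid.

### 3.2 The filter

Given an inverse polynomial accuracy $\varepsilon\le1$, choose

$$\zeta=\frac{\nu^2\varepsilon^2}{19},\qquad
\theta=\frac{\alpha^2\zeta^2}{2000B},\qquad
\delta=\frac{\theta\zeta^{3/2}}{64\Gamma\sqrt{n_2}}. \tag{18}$$

Call $i$ *typical* if $|F_i(z_i)|\le\theta/2$ and the right side of (16) is at most $\theta/2$. Markov's inequality, (3) and (12)-(14) give

$$\hat{\mathbb P}\Big(|F_i(z_i)|>\frac\theta2\Big)\le\frac\zeta4,\qquad
\hat{\mathbb P}\Big(\pi_S>\frac{4\Gamma}\zeta\Big)\le\frac\zeta2,\qquad
\hat{\mathbb P}\Big(|S\phi_i|>\frac{\theta\zeta}{32\Gamma}\Big)\le\frac\zeta4.$$

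So all but $\zeta N$ indices are typical.

The eigenvalues of $S$ lie in $[\delta/(3\Lambda),1]$, which gives $|R_{ij}|\le24\Lambda^2/\delta$. Hence there is a polynomial $Q\ge1/\varepsilon$ with the following property. On $|x|\le1$ and $|w|,|w'|\le2$, moving $w$ and $w'$ by at most $1/Q$ changes $F_i$ and $G_i$ by at most $\theta/2$.

Let $w_1,\dots,w_N$ be any vectors. Call $i$ *accurate* if $|w_i-z_i|\le1/Q$, and suppose that at least $\alpha N/2$ indices are accurate. For each $m\le N$, form

$$U_m=\{i:\ |w_i|\le2,\quad |F_i(w_i)|\le\theta,\quad |G_i(w_i;x_m,w_m)|\le\theta\}. \tag{19}$$

If $m$ is accurate, then $U_m$ contains every typical accurate index. Its size is at least $(\alpha/2-\zeta)N$, so (6) applies.

Call $i$ *harmful* if it is typical, passes the first two conditions of (19), and has $|w_i-z_i|^2>\zeta$. For such an $i$, write $G_i(w_i;x,V\bar x)=\langle a_i,\bar x\rangle$. By (17),

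$$|a_i|\ge\alpha\zeta/8-3\theta/2\ge\alpha\zeta/16.$$

If $m$ is accurate and $i\in U_m$, then $|\langle a_i,\bar x_m\rangle|\le2\theta$. By (3) and (4), the number of such $m$ is at most

$$\Big(\frac{288B\theta}{\alpha\zeta}+\xi\Big)N\le\frac{\alpha\zeta N}2.$$

Averaging over accurate $m$, we find one for which $U_m$ has at most $\zeta N$ harmful members. It also has at most $\zeta N$ atypical members, and every member has $|w_i-z_i|\le3$. Therefore

$$\hat{\mathbb E}\big[1_{U_m}|w-z|^2\big]\le\zeta+18\zeta=\nu^2\varepsilon^2.$$

With (6), this proves:

**Lemma 2.** *Take $\delta$ from (18) and a family from Lemma 1 satisfying (12). If at least $\alpha N/2$ indices have $|w_i-z_i|\le1/Q$, then the least-squares fit of the $w_i$ on one of $U_1,\dots,U_N$ is within $\varepsilon$ of $V$.*

## 4. Strict Super Robustness on Affine Transform

We now iterate Lemmas 1 and 2 without knowing $\sigma$ or the size of $A_b$. The *error* of a finite set of matrices is its distance from $A_b$.

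### 4.1 Keeping the list short

Let $U(A)$ consist of the $\lceil\alpha N/2\rceil$ indices with the smallest residuals $|y_i-A\bar x_i|$. Let $\rho(A)$ be the largest of these residuals. The good observations show that

$$\rho(A)\le|A-A_b|+\sigma. \tag{20}$$

To *prune* a set, scan it in order of increasing $\rho$. Keep $A$ if $|U(A)\cap U(A')|\le\alpha^2N/16$ for every $A'$ already kept.

At most $4/\alpha$ matrices are kept. Otherwise $m=\lceil4/\alpha\rceil$ of their index sets would have a union of size at least $(m\alpha/2-m^2\alpha^2/32)N>N$.

If $A$ is rejected because of $A'$, then $|(A-A')\bar x_i|\le2\rho(A)$ on the intersection. By (5), $|A-A'|\le2\rho(A)/\nu$. Thus pruning turns an error $D$ into at most

$$3(D+\sigma)/\nu. \tag{21}$$

### 4.2 The algorithm

Take $\varepsilon=\nu^3/108$. Start with the list $\{0\}$ and perform $N+2$ rounds of these steps.

1. For each $A_0$ in the list and each positive number $r=2|y_i-A_0\bar x_i|/\nu$, run Section 2. For every resulting family, run Section 3 with $w_i=v_i$. Each fit $\hat V$ gives a candidate $A_1=A_0+r\hat V$.
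2. For each candidate $A_1$, fit the original observations by least squares on each nonempty set $\{i:|y_i-A_1\bar x_i|\le t\}$. There are at most $N$ such sets.
3. Add these fits to the list and prune it.

Singular least-squares problems are given their minimum-norm solutions. The loop of Section 2 is capped, so wrong guesses also take polynomial time.

Suppose a round starts with error $D>Q\sigma$, attained by $A_0$. Let $\rho_0$ be the largest residual of $A_0$ on a good observation. By (5),

$$\nu D-\sigma\le\rho_0\le D+\sigma.$$

Since $Q\ge2/\nu$, the guess $r=2\rho_0/\nu$ satisfies $D\le r\le4D/\nu$. All good observations are then accurate. Lemmas 1 and 2 give a candidate $A_1$ with error $D_1\le4\varepsilon D/\nu$.

Step 2 considers the set $U=\{i:|y_i-A_1\bar x_i|\le D_1+\sigma\}$, which contains every good observation. Put

$$s=\max\big(\sigma,\max_{i\in U}\ell_i\big)\le2D_1+\sigma\le9\varepsilon D/\nu.$$

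By (6), the fit on $U$ has error at most $s/\nu$. By (21), the error $D'$ of the new list satisfies

$$D'\le6s/\nu^2\le D/2. \tag{22}$$

As long as rounds start with error above $Q\sigma$, (22) forces the successive values of $s$ to decrease strictly. They all belong to $\{\sigma,\ell_1,\dots,\ell_N\}$. So one of the $N+2$ rounds starts with error at most $Q\sigma$. From then on, (21) and (22) keep the error at most $Q_1\sigma$, where

$$Q_1=3(Q+1)/\nu.$$

### 4.3 Choosing one transformation

Let $\hat A$ be the member of the final list with the smallest $\rho$. Put $W=\hat A-A_b$ and $s_1=(Q_1+1)\sigma$. By (20), $\rho(\hat A)\le s_1$. The triangle inequality and (3) give

$$\mathbb P\big(\big|\ell-|W\bar x|\big|\le s_1\big)\ge\alpha/2-\xi\ge3\alpha/8. \tag{23}$$

**Case $\sigma=0$.** If a matrix $W$ has a nonzero linear part, then $|W\bar x|^2$ is a nonconstant polynomial. Its level sets have measure zero, so $\mathbb P(\ell=|W\bar x|)=0$. By (23), $\hat A$ therefore has the correct linear part.

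Suppose also that $\mu\{t\}\le\mu\{0\}-\gamma$ for every $t>0$. An exact fit by $A$ requires $\ell_i=|(A-A_b)\bar x_i|$. Hence any $A\ne A_b$ fits at most a fraction $\mu\{0\}-\gamma+\xi$ exactly, while $A_b$ fits at least $\mu\{0\}-\xi$. Taking $\xi<\gamma/2$ separates them.

**Case of spread distances.** Suppose $\mu[t,(1+\gamma)t]\le\alpha/4$ for every $t>\sigma$. At any $x$ with $|W\bar x|>3s_1/\gamma$, the event in (23) has conditional probability at most $\alpha/4$. So $\mathbb P(|W\bar x|\le3s_1/\gamma)\ge\alpha/8$. Applying (4) to the largest row of $W$ gives $|W|\le216B\sqrt k\,s_1/(\alpha\gamma)$.

We have proved the main result.

**Theorem 1.** *There are polynomials $N_0,Q_1$ and a deterministic algorithm with the following property. Given $\alpha$, $B$ and $N\ge N_0$ observations satisfying (1) and (2), it returns a list of matrices in $N^{O(1)}$ operations. With probability at least $1-e^{-N/N_0}$, the following hold simultaneously for all $A_b$ and all directions.*

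1. *The list has at most $4/\alpha$ members, and one is within $Q_1\sigma$ of $A_b$.*
2. *If $\sigma=0$, the list contains $A_b$, and $\hat A$ has exactly the linear part of $A_b$.*
3. *If $\sigma=0$ and $\mu\{t\}\le\mu\{0\}-\gamma$ for all $t>0$, the member with the most zero residuals is $A_b$.*
4. *If $\mu[t,(1+\gamma)t]\le\alpha/4$ for all $t>\sigma$, then $|\hat A-A_b|\le\mathrm{poly}\cdot\sigma/\gamma$.*

*Here $0<\gamma\le1$. In part 3, $N_0$ is also polynomial in $1/\gamma$.*

Some condition is needed to determine the translation. Suppose $\mu\{t\}\ge\alpha$ and all directions equal $u$. Translating the ideal transformation by $tu$ explains the same data, with distances $|\ell_i-t|$ that obey the same model. Taking $\mu$ uniform on $\{0,\dots,\lfloor1/\alpha\rfloor-1\}$ shows that the list size is optimal up to a constant.

## 5. Super Robustness on Linear Regression

Let $k=1$, let $\beta\in\mathbb R^d$ be the slope of the ideal transformation, and suppose $\sigma>0$ is given. We can then remove the large factor $Q_1$. The reason is that Lemma 1 can be more precise than the good observations themselves.

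### 5.1 Upper bound

Take a list member $A_0$ within $r=Q_1\sigma$ of $A_b$. Choose new parameters $\delta,Q$ in Section 3.2 for $\varepsilon=1/Q_1$. Run Section 2 twice, with accuracies $\delta$ and $\delta'=\alpha/(32Q^2)$, enlarging (S2) accordingly. Let $(F_i)$ and $(\tilde F_i)$ be the successful families.

Write $\{z:\tilde F_i(z)\le2\delta'\}=[w_i^-,w_i^+]$, with $w_i^\pm=0$ if the set is empty. At least $3N/4$ indices have $|\tilde F_i(z_i)|\le2\delta'$. For these, $z_i$ lies in the interval and

$$\tfrac\alpha8(z_i-w_i^-)(w_i^+-z_i)\le2\delta'-\tilde F_i(z_i)\le4\delta'.$$

So one endpoint is within $1/Q$ of $z_i$. One of the sequences $(w_i^-)$ and $(w_i^+)$ therefore has at least $3N/8\ge\alpha N/2$ accurate entries. Lemma 2, applied to it and to $(F_i)$, gives a candidate within $\varepsilon r=\sigma$ of $A_b$.

Try all the polynomially many choices above, and return the candidate with the smallest $\rho$. Let $\hat\beta$ be its slope and $W$ its difference from $A_b$. Its value of $\rho$ is at most $2\sigma$. If $\hat\beta\ne\beta$, the variable $W\bar x$ has density at most $B/|\hat\beta-\beta|$. Arguing as in (23), and then conditioning on $\ell$,

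$$\frac\alpha4\le\mathbb P\big(\big|\ell-|W\bar x|\big|\le2\sigma\big)\le\frac{8B\sigma}{|\hat\beta-\beta|}. \tag{24}$$

For standard Gaussian inputs, keep the ball of radius $\sqrt{2d}$ and rescale. We may take $B=\sqrt{2d}$, and this factor cancels on returning to the original coordinates.

### 5.2 Lower bound

Let $f_0$ be the probability density proportional to

$$\int_{|t|}^\infty s\Big(\frac{\sin(s/6)}s\Big)^6ds.$$

It is even, decreases on $[0,\infty)$, and is $O(t^{-4})$. Its derivative has Fourier transform supported in $[-1,1]$, and hence so does $f_0$. For $0<|z|\le3$, Poisson summation gives $\sum_{j\in\mathbb Z}(-1)^jf_0(t+jz)=0$. Therefore $f_z(t)=2\sum_{j\ge0}(-1)^jf_0(t+jz)$ satisfies

$$f_z(t)+f_z(-t)=2f_0(t)=f_z(t)+f_z(t+z). \tag{25}$$

In particular, $f_z(t)=f_z(z-t)$. The alternating series is nonnegative when $tz\ge0$, and this symmetry covers the remaining $t$. So $f_z$ is a probability density. If $y$ has this density, both $|y|$ and $|y-z|$ have density $2f_0$ on $[0,\infty)$, whatever $z$ is.

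Let $m$ be the median of that distance law, and scale everything by $L=\sigma/(2\alpha m)$. Its distribution function is concave, so the scaled law has $\mu[0,\sigma]\ge\alpha$. The slopes $0$ and $\beta$ can now produce the same conditional law of $y$ wherever $|\langle\beta,x\rangle|\le3L$.

For Gaussian inputs, take $|\beta|=L/\sqrt{\log 2N}$. All $N$ inputs satisfy this condition with probability at least $0.9$, so the two data laws are within $0.1$ in total variation. Together with (24), this proves:

**Theorem 2.** *Let $k=1$ and let $\sigma>0$ be given. With the time, sample size and probability guarantees of Theorem 1, the slope can be estimated within $32B\sigma/\alpha$, for every $\mu$ with $\mu[0,\sigma]\ge\alpha$. For standard Gaussian inputs the bound is $32\sigma/\alpha$. For those inputs, every estimator has error at least $c\sigma/(\alpha\sqrt{\log 2N})$ with probability at least $0.45$ on some instance, where $c>0$ is absolute.*

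## 6. Strict Super Robustness of $L^p$ on Euclidean and Affine Transform

We return to the estimator of [3], which minimizes $\sum_i|y_i-A\bar x_i|^p$ with $0<p<1$. For Euclidean transformations, [3] argues only that its error stays bounded. Write $\mu=\alpha_0\delta_0+(1-\alpha_0)\mu_+$, where $0<\alpha_0<1$ and $\mu_+\{0\}=0$. Define

$$h(s)=|s-1|^p-s^p,\qquad \lambda_p=\sup_{t>0}\Big(-\int h(\ell/t)\,d\mu_+(\ell)\Big).$$

Then $\gamma:=\alpha_0-(1-\alpha_0)\lambda_p$ equals $\inf_{t>0}\mathbb E\,h(\ell/t)$.

Suppose $\gamma>0$. For $W=A-A_b\ne0$, put $t(x)=|W\bar x|$ and $w=t/|W|\in[0,1]$. As in [3], the triangle inequality gives

$$\hat{\mathbb E}|y-A\bar x|^p-\hat{\mathbb E}\ell^p\ge|W|^p\,\hat{\mathbb E}\big[w^ph(\ell/t)\big], \tag{26}$$

where terms with $t=0$ are zero.

The function $h$ decreases from $1$ to $-1$ and then increases to $0$. Thus $w^ph(\ell/t)$ is an integral of indicators of the sets $\{w>u,\ \ell\le st\}$ against a signed measure of total variation $3$. These sets belong to (S1). Also, (4) gives $\mathbb E w^p\ge\mathbb Ew\ge1/(36B\sqrt k)$. Hence

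$$\hat{\mathbb E}\big[w^ph(\ell/t)\big]\ge\frac{\gamma}{36B\sqrt k}-3\xi>0$$

for small enough $\xi$, uniformly in $W$.

Suppose instead $\gamma<0$. Choose $t$ with $\mathbb E\,h(\ell/t)<0$, and let all directions equal $u$. Translation by $tu$ changes the average cost by $t^p\hat{\mathbb E}h(\ell/t)$. This is negative with probability tending to one. We have proved:

**Theorem 3.** *Suppose $\alpha_0/(1-\alpha_0)>\lambda_p$. For some $N_0=\mathrm{poly}(d,k,B,1/\gamma)$ and all $N\ge N_0$, with probability at least $1-e^{-N/N_0}$, the ideal transformation is the unique $L^p$ minimizer among all affine maps, for every choice of directions. It is found in polynomial time by taking the cheapest member of the list in Theorem 1.*

*If $\alpha_0/(1-\alpha_0)<\lambda_p$, there are directions for which a translate has smaller cost, with probability tending to one.*

For outlier distances uniform on an interval starting at zero, integration gives

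$$\lambda_p=\max_{0<t<1}\frac{1-t^{p+1}-(1-t)^{p+1}}{(p+1)t^p}=(\ln2+o(1))\,p\qquad(p\to0).$$

The sufficient ratio of good observations to outliers given in [3], for translations, is $(1+o(1))p$.

## 7. Conclusions

Independence of the error distances from the inputs is enough for exact affine estimation in polynomial time, with any fraction of good observations and with adversarial directions. The only possible ambiguity is a translation, and it disappears when zero is the most likely distance.

The polynomials in the proof have high degree, and we make no claim of practical speed. We leave open the best sample size, and whether the noise factor for vector outputs can be made independent of the dimensions.
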